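# Online learning for the GSP mechanism with changing bids: separable clicks are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies online learning of the revenue-optimal quality score function in the generalized second price (GSP) auction. Earlier guarantees for continuous classes of scores need bids that are fixed, identically distributed or smooth. We allow arbitrary bids and determine when, and how fast, learning is possible. First, let click probabilities depend in any way on the displayed list, with positive probabilities in the top slot. We prove that the optimal quality scores can be learned if and only if every click probability is the product of an ad factor and a nonincreasing position factor. The minimax regret is then $\tilde\Theta(\sqrt T)$. Under every other click model it is $\Theta(T)$, even if the model is known. Second, for separable clicks and every bounded class of contextual scores, we show that the minimax regret is $\sup_{0<\gamma\le1}\min\{\gamma T,\sqrt{\gamma T d(\gamma)}\}$, up to logarithms and a polynomial in the number of ads. Here $d(\gamma)$ is the sequential fat-shattering dimension of the log-ratios of the scores. Unknown click rates add only a separate term. In particular, kernel scores have minimax regret $\tilde\Theta(T^{2/3})$, although their pseudo dimension is infinite.

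*Keywords:* Armed bandit problem; Mechanism design; Online advertising; Click models

## 1. Introduction

Search engines sell advertising slots through keyword auctions, and the standard format is GSP [2,3]. Each ad receives a quality score, the ads are ranked by score times bid, and a clicked ad pays the smallest bid that would have kept its position. The quality score function thus controls both the ranking and the prices. Setting it equal to the click-through rate is in general not optimal for revenue [4].

He, Chen, Wang and Liu [1] proposed learning the best function online from clicks. They let click probabilities depend arbitrarily on the displayed list, and observed that functions producing the same list share their feedback. For reward classes of pseudo dimension $d$ they obtained regret $O(T^{2/3}(d\ln T)^{1/3})$, plus a term that grows with the number of lists.

However, their model keeps the ads and the bids fixed. In practice both change from query to query, and the scores are chosen before the bids are seen. Revenue jumps whenever two ads exchange places, and changing bids can put these jumps anywhere. Since even a threshold on the line cannot be learned against an adversary, one might expect the problem to be hopeless.

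We show that the answer depends on how users click, and we find the exact boundary.

- **When learning is possible (Theorem 3).** The optimal GSP auction is learnable against arbitrary bids exactly when clicks are separable. The classical model of [2,3], usually adopted for convenience, is therefore forced by learnability. The cascade model [5], for example, gives linear regret.
- **How fast (Theorems 1 and 2).** Under separable clicks, one formula gives the minimax regret of every bounded class of scores. Sublinear regret is possible exactly when a scale-sensitive dimension is finite at all scales. The number of lists plays no role.

We also show that the obstruction is specific to GSP, because weighted VCG auctions are learnable under every known click table.

### 1.1. Related work

Work on learning auctions for revenue falls into three groups. The first draws bids from a fixed distribution. It includes boosted second price auctions [6] and sample bounds through the pseudo dimension [7,8].

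The second group is online. Balcan, Dick and Vitercik [9] assume that the discontinuities are dispersed, and Dudík et al. [10] work with discretized classes. Balcan and Beyhaghi [11] handle adversarial buyers for single-buyer menus by discounting each option according to its rank. Our Lemma 1 adapts this rounding idea to competing bidders and several slots.

The third group learns click rates under adversarial bids, and is the closest to our setting. Feng, Liaw and Zhou [12] and Zhang and Luo [13] obtain $\tilde O(\sqrt T)$ regret for one slot. Their benchmark is the auction whose scores are the true click rates, whereas ours is the revenue-maximizing member of an arbitrary class. Separately, Cavallo and Wilkens [14] study the role of separability in GSP equilibria. We know of no earlier characterization of it through learnability.

Several of our tools are borrowed. The tree of learners comes from Cesa-Bianchi et al. [15], whose chaining analysis needs Lipschitz losses. The optimistic weighting of click models comes from [16,13]. Lemma 2 applies the expert construction of [17,18] to the gapped dimension of Jia, Polyanskiy and Rakhlin [19]. Adversaries that shrink an interval are classical, and are used for auctions in [20].

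## 2. Motivations

There are $M$ ads and $L<M$ slots. The bids are $b\in[0,1]^M$, and ad $i$ has quality score $e^{z_i}$. We call $z\in\mathbb R^M$ the *score vector*. GSP sorts all ads by $e^{z_i}b_i$, breaking ties by index. Let $\pi$ be the resulting ranking and $s_1\ge\dots\ge s_M$ the sorted products. The ad in slot $r\le L$ pays $s_{r+1}e^{-z_{\pi(r)}}\le1$ per click.

As in [1], clicks may depend on the whole list. A *click table* $q$ gives the probability $q(\pi,r)$ of a click in slot $r$, as a function of $\pi(1),\dots,\pi(L)$. The expected revenue is

$$R(z,b;q)=\sum_{r=1}^L q(\pi,r)\,s_{r+1}\,e^{-z_{\pi(r)}}\in[0,L].\tag{1}$$

It does not change when a constant is added to all coordinates of $z$. The table is *separable* if

$$q(\pi,r)=\theta_r\,c_{\pi(r)},\qquad 1=\theta_1\ge\dots\ge\theta_L\ge0,\qquad c\in[0,1]^M.$$

To see why this matters, suppose that ads $i$ and $j$ are tied. Under a separable table it is best to favor the larger $c_ie^{-z_i}$, whatever the bids are. A learner who knows a good score vector only approximately can therefore err on the safe side.

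Now take two slots and a cascade user, who reads downward, clicks ad $i$ with probability $c_i$, and leaves after a click. Let $i$ and $j$ be tied at the top. If the third ad is far behind, it is best to favor the larger $c_ib_i$. If it is close behind, it is best to favor the larger $b_i$. The safe side now depends on a bid that has not yet been seen.

## 3. An online learning framework for auctions with changing bids

This section defines the learning problem and then gives an algorithm for separable clicks.

### 3.1. The learning problem

A context $x\in\mathcal X$ describes the query and the ads. A *click model* assigns a table $q_x$ to each context, and is separable if all its tables are. Round $t$ runs as follows.

1. An adversary who knows the past chooses $x_t$ and $b_t$.
2. The learner sees $x_t$ and draws a score vector $z_t\in\mathbb R^M$.
3. GSP produces a ranking $\pi_t$. The learner sees $b_t$ and the clicks $Y_t\in\{0,1\}^L$, whose conditional mean is $q_{x_t}(\pi_t,\cdot)$.

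Let $\mathcal F$ be a class of functions $f:\mathcal X\to\mathbb R^M$ with $|f_i(x)-f_j(x)|\le B$, where $B\ge1$. Writing $R_t(z)=R(z,b_t;q_{x_t})$, define

$$\mathrm{Regret}=\mathbb E\Big[\sup_{f\in\mathcal F}\sum_{t=1}^TR_t(f(x_t))-\sum_{t=1}^TR_t(z_t)\Big].$$

Let $\mathcal G$ be the class of log-ratios $(x,i,j)\mapsto f_j(x)-f_i(x)$ with $f\in\mathcal F$. Consider a complete binary tree of depth $d$ whose nodes carry a point $\xi=(x,i,j)$ and a number $v$. It is *$\gamma$-shattered* if, for every path $\sigma\in\{\pm1\}^d$, some $g\in\mathcal G$ satisfies $\sigma_k(g(\xi_k)-v_k)\ge\gamma/2$ at the $k$th node of the path for all $k$. The largest such depth is the sequential fat-shattering dimension $d(\gamma)$ [18]. Put

$$\Psi_T=\sup_{0<\gamma\le1}\min\Big\{\gamma T,\sqrt{\gamma T\,d(\gamma)}\Big\},\qquad \Lambda=\ln(2MBT).$$

We write $Q(y,\delta)=\{z:\|z-y\|_\infty\le\delta\}$. The notation $\tilde\Theta$ hides powers of $\ln T$ and factors that do not depend on $T$.

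### 3.2. The SCH algorithm

The algorithm, squashed chained Hedge (SCH), has three parts.

**Squashing.** Given $z$ and ad factors $c$, number the ads $k(i)=1,\dots,M$ in increasing order of $c_ie^{-z_i}$. Define

$$S_\delta(z;c)_i=z_i+3\delta k(i).$$

This gives the largest raise to the ads whose scores most understate their click rates.

**The tree learner.** This part treats one separable click model as if it were correct. A *$\delta$-cover* is a finite set of predictors $e$ with the following property: for every $f\in\mathcal F$ and every sequence of contexts, some $e$ satisfies $\|e(x_1,\dots,x_t)-f(x_t)\|_\infty\le\delta$ for all $t\le T$. Take $\delta_k$-covers $E_k$ of sizes $N_k$, for $k=1,\dots,K$. Set $\varepsilon_0=1$ and $\varepsilon_k=4M\delta_k$.

The nodes at depth $k$ are the tuples in $E_1\times\dots\times E_k$. In each round, every node has a box and a default action. The root has box $\mathbb R^M$ and default action $0$. A node $v=(e_1,\dots,e_k)$ projects the prediction of $e_k$ coordinatewise onto its parent's box, obtaining $z^v$. Its box is the intersection of the parent's box with $Q(z^v,\delta_k)$. Its default action is $S_{\delta_k}(z^v;c)$, where $c$ lists the model's ad factors at $x_t$.

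A leaf plays its default action, and a node with one child follows that child. Any other node runs Hedge [21] over its children and its default action. At depth $k-1$ the learning rate is $\sqrt{\ln(N_k+1)/(\varepsilon_{k-1}T)}$. The root thus defines a distribution $P_t$ over score vectors.

Once the bids are known, each node $v$ computes its *ceiling* $U_t^v$, the supremum of $R/L$ over its box. At depth $k$, the default action receives *credit* $\max\{U^v_t-\varepsilon_k,0\}$. The node's own credit $G_t^v$ is the mean credit of its options under its current distribution. The loss passed to Hedge for an option is $U_t^v$ minus that option's credit.

**Exploration.** Let $\mathcal C$ be a finite set of separable click models. The algorithm runs one tree learner per model. It favors models that predict clicks well and promise high revenue.

> **Algorithm 1** SCH
>
> **Require:** covers $E_1,\dots,E_K$, models $\mathcal C$, and $\eta=\sqrt{(1+\ln|\mathcal C|)/(10MT)}$.
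>
> 1: Start a tree learner for each $m\in\mathcal C$. Let $\nu_1$ be uniform on $\mathcal C$.
>
> 2: **for** $t=1,\dots,T$ **do**
>
> 3: Observe $x_t$ and obtain the distribution $P_t^m$ of each tree learner.
>
> 4: Draw $m_t\sim\nu_t$ and $z_t\sim P_t^{m_t}$. Run GSP and observe $b_t,\pi_t,Y_t$.
>
> 5: Update all tree learners, and compute $V_t(m)=\mathbb E_{z\sim P_t^m}R(z,b_t;m_{x_t})/L$.
>
> 6: Set $\nu_{t+1}(m)\propto\nu_t(m)\exp\big(\eta V_t(m)-\frac1{16L}\sum_r(m_{x_t}(\pi_t,r)-Y_{t,r})^2\big)$.
>
> 7: **end for**

## 4. Regret analysis

We first bound the regret of SCH under separable clicks. We then prove a matching lower bound for every class, and finally treat general click tables.

### 4.1. Separable clicks: the upper bound

**Theorem 1 (Regret bound for SCH).** *Suppose the true click model is separable, and some $m^\circ\in\mathcal C$ agrees with it to within $1/T$ in every entry. With suitable covers, SCH has*

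$$\mathrm{Regret}\le O\big(LM\Lambda^{3/2}(\Psi_T+1)\big)+7L\sqrt{MT(1+\ln|\mathcal C|)}.$$

*The implied constant is absolute. If the click model is known, the second term can be dropped.*

The proof uses four lemmas. The first says that one score vector, chosen without seeing the bids, nearly dominates a whole box.

**Lemma 1.** *Let $q$ be separable with ad factors $c$. For all bids $b$ and all $y\in Q(z,\delta)$,*

$$R(S_\delta(z;c),b;q)\ge(1-4M\delta)\,R(y,b;q).$$

**Proof.** Let $z'=S_\delta(z;c)$ and $\rho_i=c_ie^{-z_i}$. Let $\pi,s$ be the ranking and sorted products under $y$, and $\pi',s'$ those under $z'$.

If $k(i)>k(j)$, then $z'_i-y_i>z'_j-y_j$. So if such an $i$ precedes $j$ in $\pi$, it also does in $\pi'$. (If $b_i=0$, then $b_j=0$, and both rankings order the two by index.)

Fix $n$. Suppose $i$ is among the first $n$ ads of $\pi$ but not of $\pi'$, and $j$ is among the first $n$ of $\pi'$ but not of $\pi$. The two have changed order, so $k(j)>k(i)$ and $\rho_j\ge\rho_i$. Hence

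$$\sum_{r\le n}\rho_{\pi(r)}\le\sum_{r\le n}\rho_{\pi'(r)}\quad\text{for every }n.$$

The numbers $\theta_rs_{r+1}$ are nonnegative and nonincreasing. Also $s\le s'$ coordinatewise, because $y\le z'$. Summation by parts gives

$$R(y,b;q)\le e^{\delta}\sum_r\theta_rs_{r+1}\rho_{\pi(r)}\le e^{\delta}\sum_r\theta_rs_{r+1}\rho_{\pi'(r)}\le e^{(3M+1)\delta}R(z',b;q).\qquad\square$$

Next we construct covers. Call a complete binary tree *$(\alpha,\beta)$-pinned* by $\mathcal V\subseteq\mathcal G$ if two conditions hold:

- each node carries a point $\xi$ and numbers $v_-,v_+$ with $v_+-v_-\ge\alpha$;
- for every path, some $g\in\mathcal V$ has $g(\xi)$ within $\beta$ of the selected number at every node of the path.

Let $\mathrm{pin}(\mathcal V)$ be the largest depth of such a tree, with $\mathrm{pin}(\emptyset)=-1$.

**Lemma 2.** *Suppose $\mathrm{pin}(\mathcal G)<\infty$. There is a set of at most $(1+n(2B/\beta+1))^{\mathrm{pin}(\mathcal G)}$ predictors with the following property. For every $g\in\mathcal G$ and all $\xi_1,\dots,\xi_n$, one of them predicts each $g(\xi_k)$ from $\xi_1,\dots,\xi_k$ with error less than $\alpha+\beta$.*

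**Proof.** Use the grid of multiples of $\beta$ in $[-B,B]$, and let $\mathcal V(\xi,v)=\{g\in\mathcal V:|g(\xi)-v|\le\beta\}$. A predictor is specified by at most $\mathrm{pin}(\mathcal G)$ marked steps, each with a grid value, which gives the stated count. It starts with $\mathcal V=\mathcal G$. At a step $k$ marked with $v$, it predicts $v$ and replaces $\mathcal V$ by $\mathcal V(\xi_k,v)$. At any other step, it predicts a grid value $\hat v$ maximizing $\mathrm{pin}(\mathcal V(\xi_k,\hat v))$.

Given $g$, take at step $k$ a grid value $v$ within $\beta$ of $g(\xi_k)$. Mark the step with $v$ if $\mathrm{pin}(\mathcal V(\xi_k,v))<\mathrm{pin}(\mathcal V)$. Since $g$ stays in $\mathcal V$, at most $\mathrm{pin}(\mathcal G)$ steps are marked. At an unmarked step, both $v$ and $\hat v$ preserve the depth. Then $|v-\hat v|<\alpha$, since otherwise their two trees could be joined into a deeper one. $\square$

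**Lemma 3.** *Let $R_t$ be computed under the model used by the tree learner. For every sequence of contexts and bids, and every $f\in\mathcal F$,*

$$\sum_t\big[R_t(f(x_t))-\mathbb E_{z\sim P_t}R_t(z)\big]\le L\Big[\varepsilon_KT+\sum_{k=1}^K\big(3\sqrt{\varepsilon_{k-1}T\ln N_k}+2\ln N_k\big)\Big].$$

**Proof.** By Lemma 1, the credit of a default action is at most its revenue divided by $L$. By induction, $G_t^v$ is at most the expected revenue of node $v$ divided by $L$. The boxes are nested, so the credit of every option of $v$ lies in $[0,U^v_t]$. All losses therefore lie in $[0,1]$.

Consider Hedge with $N$ options and rate $a$. If the best option has total loss $\ell^*$, then Hedge has total loss at most

$$\frac{a\ell^*+\ln N}{1-e^{-a}}\le(1+a)\Big(\ell^*+\frac{\ln N}a\Big)$$

by [21, Theorem 2]. At depth $k-1$, the default action ensures $\ell^*\le\varepsilon_{k-1}T$. So the total credit of the node falls short of that of any child by at most

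$$2\sqrt{\varepsilon_{k-1}T\ln(N_k+1)}+\ln(N_k+1).$$

For $N_k\ge2$ this is at most the $k$th summand in the lemma. For $N_k=1$ there is no shortfall.

Choose $e_k\in E_k$ that is $\delta_k$-close to $f$ on the given contexts. Projection onto a box containing $f(x_t)$ does not increase the distance to $f(x_t)$. So by induction $f(x_t)$ lies in every box on the path to the leaf $(e_1,\dots,e_K)$. This leaf has credit at least $R_t(f(x_t))/L-\varepsilon_K$ in each round. Adding the shortfalls along the path proves the lemma. $\square$

**Lemma 4.** *Under the assumptions of Theorem 1,*

$$\mathbb E\sum_t\big[V_t(m^\circ)-R_t(z_t)/L\big]\le7\sqrt{MT(1+\ln|\mathcal C|)}.$$

**Proof.** If $\eta>1/2$, the right side exceeds $T$, so assume $\eta\le1/2$. Let $\mathbb E_t$ denote expectation given the past, $x_t$ and $b_t$. Let $\Delta_m(i,r)$ be the error of model $m$ for ad $i$ in slot $r$ at $x_t$. Let $p_m(i,r)$ be the probability that $z\sim P_t^m$ puts ad $i$ in slot $r$, and let $p=\mathbb E_{m\sim\nu_t}p_m$. Define

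$$D_t=\frac1L\sum_{i,r}p(i,r)\,\mathbb E_{m\sim\nu_t}\Delta_m(i,r)^2,$$

$$X_t(m)=\frac1L\sum_r\big[(m_{x_t}(\pi_t,r)-Y_{t,r})^2-(q_{x_t}(\pi_t,r)-Y_{t,r})^2\big].$$

Given $\pi_t$, the mean of $X_t(m)$ is $\frac1L\sum_r\Delta_m(\pi_t(r),r)^2$. By Cauchy–Schwarz, $X_t(m)^2$ is at most four times this quantity.

Line 6 is the exponential weights update with gains $g_t=\eta V_t-X_t/16$, and $|g_t|\le1$. Using $e^g\le1+g+g^2$,

$$\sum_tg_t(m^\circ)-\ln|\mathcal C|\le\sum_t\ln\mathbb E_{\nu_t}e^{g_t}\le\sum_t\mathbb E_{\nu_t}[g_t+g_t^2].$$

Since $g_t^2\le2\eta^2+X_t^2/128$, the $t$th term on the right has conditional mean at most $\eta\,\mathbb E_{\nu_t}V_t+2\eta^2-D_t/32$. Also $\mathbb E_tX_t(m^\circ)\le T^{-2}$. Therefore

$$\mathbb E\sum_t\big[V_t(m^\circ)-\mathbb E_{\nu_t}V_t\big]\le\frac{1+\ln|\mathcal C|}\eta+2\eta T-\mathbb E\sum_t\frac{D_t}{32\eta}.\tag{2}$$

Prices are at most $1$, and $p_m^2\le p_m$. Two more applications of Cauchy–Schwarz give

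$$\begin{aligned}\mathbb E_{\nu_t}V_t-\mathbb E_tR_t(z_t)/L&\le\frac1L\sum_{i,r}\mathbb E_{\nu_t}\big[p_m(i,r)|\Delta_m(i,r)|\big]\\&\le\frac1L\sum_{i,r}\sqrt{p(i,r)\,\mathbb E_{\nu_t}\Delta_m(i,r)^2}\le\sqrt{MD_t}\le\frac{D_t}{32\eta}+8\eta M.\end{aligned}$$

Sum over $t$ and add (2). The total is at most $(1+\ln|\mathcal C|)/\eta+10\eta MT$, and the choice of $\eta$ finishes the proof. $\square$

**Proof of Theorem 1.** We may assume $\Psi_T+1<T$. By shift invariance we may also assume $f_1\equiv0$ for all $f\in\mathcal F$. Put $\gamma_k=2^{1-k}$, and let $K$ be the largest index with $\gamma_KT\ge\Psi_T+1$. Then $K=O(\Lambda)$. For $k\le K$, the definition of $\Psi_T$ forces

$$\gamma_kT\,d(\gamma_k)\le\Psi_T^2.$$

A $(3\gamma,\gamma)$-pinned tree is $\gamma$-shattered, with the midpoints of its pairs as the numbers $v$. Apply Lemma 2 to the $MT$ points $(x_t,1,i)$. This gives a $4\gamma_k$-cover with $\ln N_k=O(\Lambda\,d(\gamma_k))$.

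With $\delta_k=4\gamma_k$ we have $\varepsilon_{k-1}\le32M\gamma_k$ and $\varepsilon_KT\le32M(\Psi_T+1)$. The bracket in Lemma 3 is thus

$$O\Big(M(\Psi_T+1)+K\sqrt{M\Lambda}\,\Psi_T+\Lambda\sum_{k\le K}\frac{\Psi_T^2}{\gamma_kT}\Big)=O\big(M\Lambda^{3/2}(\Psi_T+1)\big).$$

Apply Lemma 3 to the learner of $m^\circ$. It holds on every sequence, so the adversary may be adaptive. Replacing the true model by $m^\circ$ changes the benchmark by at most $L$, and Lemma 4 completes the proof. If the model is known, we run only its tree learner and do not need Lemma 4. $\square$

### 4.2. Separable clicks: the lower bound

**Theorem 2 (Lower bound for every class).** *Fix any class $\mathcal F$, position factors $\theta$ and horizon $T$. For every learner that is told the click model, there are context-free ad factors $c\in\{1/4,1\}^M$ and a fixed sequence of contexts and bids on which*

$$\mathrm{Regret}\ge\Omega\big(\Psi_T/\sqrt\Lambda\big)-1.$$

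*If $d(\gamma)=\infty$ for some $\gamma\le1$, the bound improves to $\Omega(\gamma T)-1$. The implied constants are absolute.*

The proof uses auctions in which only two ads $i\ne j$ bid above zero. We describe these for a general table, since they are needed again in Section 4.3.

Let $a_i,a_j>0$ be the click probabilities of the two ads when they win the top slot in such an auction. Put $\lambda=\ln(a_j/a_i)$ and fix $0<A\le\min\{a_i,a_j\}$. For real $\tau$, let $b(\tau)$ be the profile with $b_i/b_j=e^\tau$ and $\max\{a_ib_i,a_jb_j\}=A$. Its bids are at most $1$.

We say that $b(\tau)$ is *aimed at $v$ with tolerance $\beta$* if $\tau=v+2\beta$ when $v\ge\lambda$, and $\tau=v-2\beta$ when $v<\lambda$.

**Lemma 5.** *Let $\zeta=z_j-z_i$. Then*

$$R(z,b(\tau);q)=Ae^{-|\zeta-\tau|}\times\begin{cases}\min\{1,e^{\tau-\lambda}\},&\zeta<\tau,\\ \min\{1,e^{\lambda-\tau}\},&\zeta>\tau,\end{cases}\tag{3}$$

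*and one of the two expressions applies at $\zeta=\tau$. If the profile is aimed at $v$ with tolerance $\beta$ and $|\zeta-v|\le\beta$, the revenue is at least $Ae^{-3\beta}$.*

**Proof.** Only the top ad pays. If $\zeta<\tau$, ad $i$ wins and the revenue is $a_ib_ie^{\zeta-\tau}$. If $\zeta>\tau$, the revenue is $a_jb_je^{\tau-\zeta}$. Since $a_ib_i/(a_jb_j)=e^{\tau-\lambda}$, this gives (3). For an aimed profile, $\zeta$ is within $3\beta$ of $\tau$, on the side where the last factor in (3) equals $1$. $\square$

**Lemma 6.** *Let $a_i,a_j\ge A=1/4$, $\gamma\le1$ and $\beta\le\gamma/32$. Suppose that $v_+-v_-\ge\gamma/4$ and $|(v_++v_-)/2-\lambda|\ge\ln2$. Then there are $n$ i.i.d. bid profiles, a uniformly distributed sign $\sigma$ correlated with them, and a number $\mu$, such that:*

*(a) every fixed score vector has expected revenue at most $\mu$ on each profile;*

*(b) the infimum of the total revenue over all $z$ with $|z_j-z_i-v_\sigma|\le\beta$ has expectation at least $n\mu-n\beta+\Omega(\min\{\gamma n,\sqrt{\gamma n}\})$.*

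**Proof.** Aim $b(\tau_\pm)$ at $v_\pm$ with tolerance $\beta$. Then $\Delta=\tau_+-\tau_-\ge\gamma/8\ge4\beta$, and the midpoint of $v_-$ and $v_+$ lies between $\tau_-$ and $\tau_+$.

Give each sign the *nominal payoff* $A$ on its own profile. On the other profile, give the sign $\pm$ the revenue at $\zeta=\tau_\pm$, and write this as $A(1-h_\pm)$. By (3),

$$1-h_+=\min\{e^{-\Delta},e^{\lambda-\tau_+}\},\qquad1-h_-=\min\{e^{-\Delta},e^{\tau_--\lambda}\}.$$

Both $h_+$ and $h_-$ are at least $\gamma/16$. By the midpoint assumption, one of them is at least $1/2$. Thus $h_+h_-\ge\gamma/32$.

Draw $b(\tau_\pm)$ with probability $h_\pm/(h_++h_-)$. The two nominal payoffs then have a common mean $\mu$. As a function of $\zeta$, the expected revenue increases below $\tau_-$, decreases above $\tau_+$, and is convex between them. Its values and one-sided limits at $\tau_\pm$ are at most $\mu$. This proves (a).

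Let $AW$ be the total nominal payoff of $+$ minus that of $-$. Then $W$ is a sum of independent centered variables in $[-1,1]$, with variance $V=nh_+h_-$. So $\mathbb EW^4\le3V^2+V$, and Hölder's inequality gives

$$\mathbb E|W|\ge\frac{V}{\sqrt{3V+1}}\ge\tfrac12\min\{V,\sqrt V\}.$$

Let $w$ be a median of $W$. Let $\sigma$ be the sign of $W-w$, randomized at equality so that it is uniform. Since $\mathbb EW=0$, we have $|w|\le\mathbb E|W-w|$, and hence

$$\mathbb E[\sigma W]=\mathbb E|W-w|\ge\tfrac12\mathbb E|W|.$$

The sign $\sigma$ has expected total nominal payoff $n\mu+\frac A2\mathbb E[\sigma W]$.

Finally, any $\zeta$ within $\beta$ of $v_\sigma$ is within $3\beta$ of $\tau_\sigma$, and so lies on the same side of $\tau_{-\sigma}$ as $\tau_\sigma$ does. By Lemma 5 it earns at least $e^{-3\beta}$ times the nominal payoff on both profiles. This loses at most $\beta$ per round, which proves (b). $\square$

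**Proof of Theorem 2.** Fix $\gamma\le1$. We may assume $\gamma\ge1/T$ and $d(\gamma)\ge1$, since all-zero bids give regret $0$. Take $\alpha=\gamma/4$ and $\beta=1/(32T)$.

The predictors of Lemma 2 then have error less than $\gamma/2$. No predictor can serve two paths of a $\gamma$-shattered tree, because the values differ by at least $\gamma$ where the paths separate. Hence, for every finite $d\le d(\gamma)$,

$$2^d\le\big(1+d(64BT+1)\big)^{\mathrm{pin}(\mathcal G)}.$$

So there is a pinned tree of depth $D$, with $1\le D\le T$ and $D=\Omega(\min\{d(\gamma),T\}/\Lambda)$. If $d(\gamma)=\infty$, then $\mathrm{pin}(\mathcal G)=\infty$ and we take $D=T$.

Draw $c$ uniformly from $\{1/4,1\}^M$ and reveal it. Walk down the tree, spending $n=\lfloor T/D\rfloor$ rounds at each node. At a node with point $(x,i,j)$, present the context $x$. Call the node *good* if the midpoint assumption of Lemma 6 holds with $\lambda=\ln(c_j/c_i)$. At a good node, use the bids of that lemma and move in direction $\sigma$. At any other node, use zero bids and toss a fair coin. Leftover rounds have zero bids.

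The path is uniform for every $c$, and is therefore independent of $c$. For a fixed pair, $\lambda$ equals $0$, $\ln4$ or $-\ln4$, each with probability at most $1/2$. At most one of these values violates the midpoint assumption. So each visited node is good with probability at least $1/2$.

Some $f\in\mathcal F$ is within $\beta$ of all selected values along the path. In each round, the learner's score vector is independent of the fresh bid profile. By Lemma 6, the expected regret is at least

$$\Omega\big(D\min\{\gamma n,\sqrt{\gamma n}\}\big)-T\beta\ge\Omega\big(\min\{\gamma T,\sqrt{\gamma TD}\}\big)-1.$$

Some fixed $c$ and some fixed sequence attain this average. Choosing $\gamma$ that nearly attains the supremum in $\Psi_T$ finishes the proof. $\square$

### 4.3. General click tables

We now fix a table $q$ that does not depend on the context. Let $\mathcal F_B$ be the class of constant score vectors with $|z_i-z_j|\le B$. Let $\mathcal H_B$ be the kernel class $f_i(x)=\langle\omega_i,x\rangle$, where $\|\omega_i\|\le B/2$ and $x$ ranges over the unit ball of $\ell_2$.

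**Theorem 3 (Learnability is equivalent to separability).** *Suppose $q(\pi,1)>0$ for all $\pi$.*

*(a) If $q$ is separable, then for every $B$ the regret against $\mathcal F_B$ can be made $O(LM\sqrt{T\Lambda})$ without knowing $q$.*

*(b) If $q$ is not separable, there are $B$ and $\kappa>0$ with the following property. For every $T$ and every learner, even one that knows $q$, some fixed bid sequence forces regret at least $\kappa T$ against $\mathcal F_B$. Against $\mathcal H_B$, expected regret $\kappa T$ is forced by i.i.d. bids taking at most $2M$ values.*

The proof studies which way ties should be broken. For a score vector $y$, write $u_k=e^{-y_k}$. A *tie for $(i,j)$* consists of a ranking $\pi$, a slot $r\le L$ with $\pi(r)=i$ and $\pi(r+1)=j$, and numbers

$$s_1>\dots>s_r=s_{r+1}>\dots>s_M>0.$$

Let $\pi'$ be $\pi$ with $i$ and $j$ exchanged. By (1), the gain from resolving the tie in favor of $i$ is

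$$J(u)=\sum_{k\le L}s_{k+1}\big[q(\pi,k)u_{\pi(k)}-q(\pi',k)u_{\pi'(k)}\big].$$

Let $\Gamma(u)$ be the directed graph on the ads that has an edge $i\to j$ whenever some tie for $(i,j)$ has $J(u)>0$. The next two lemmas show that acyclicity forces separability, and that a cycle defeats every learner.

**Lemma 7.** *If $\Gamma(u)$ is acyclic for every $u\in(0,\infty)^M$, then $q$ is separable.*

**Proof.** For $\pi,r,i,j$ as above and $r\le n\le L$, define the linear form

$$\Phi_n(u)=\sum_{k\le n}\big[q(\pi,k)u_{\pi(k)}-q(\pi',k)u_{\pi'(k)}\big].$$

It is the limit of $J(u)$ as $s_1,\dots,s_{n+1}$ tend to $1$ and the other $s_k$ tend to $0$. So $\Phi_n(u)>0$ implies $i\to j$. Exchanging $\pi$ and $\pi'$ shows that $\Phi_n(u)<0$ implies $j\to i$.

*Step 1: the ad factors.* For each pair, fix a ranking $\pi$ that begins with $i,j$. Put $w_{ij}=q(\pi,1)/q(\pi',1)$ and $w_{ji}=1/w_{ij}$. The form $\Phi_1$ shows that $w_{ij}u_i>u_j$ implies $i\to j$.

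Suppose that $w_{ij}w_{jk}w_{ki}=a^3>1$ for three distinct ads. Choosing $u_j=w_{ij}u_i/a$ and $u_k=w_{jk}u_j/a$ gives the cycle $i\to j\to k\to i$. A product below $1$ gives the reverse cycle. Hence all such products equal $1$, and $w_{ij}=c_i/c_j$ for some positive numbers $c_i$. Thus $c_iu_i>c_ju_j$ implies $i\to j$.

*Step 2: all forms are proportional.* Take any $\pi,r,n$ for the pair $(i,j)$. There is no cycle of length two, so $\Phi_n\ge0$ where $c_iu_i>c_ju_j$, and $\Phi_n\le0$ where $c_iu_i<c_ju_j$. The form therefore vanishes on a relatively open part of the hyperplane $c_iu_i=c_ju_j$. It follows that

$$\Phi_n(u)=\mu_n(c_iu_i-c_ju_j)\quad\text{for some }\mu_n\ge0.\tag{4}$$

*Step 3: the position factors.* Put $\theta(\pi,k)=q(\pi,k)/c_{\pi(k)}$ and compare coefficients in (4).

- Taking $n=L$ gives $\theta(\pi,k)=\theta(\pi',k)$ for $k\notin\{r,r+1\}$.
- Taking $n=r$ gives $\theta(\pi,r)=\theta(\pi',r)$.
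- If $r<L$, taking $n=r+1$ gives
$$\theta(\pi,r)-\theta(\pi',r+1)=\theta(\pi',r)-\theta(\pi,r+1)\ge0.$$

So $\theta(\pi,\cdot)=\theta(\pi',\cdot)$. Exchanges below slot $L$ do not affect the table either. Since adjacent exchanges connect all rankings, $\theta(\pi,k)=\theta_k$ depends only on $k$. The last inequality gives $\theta_r\ge\theta_{r+1}$. Rescaling $c$ makes $\theta_1=1$, and then each $c_i$ is a click probability. $\square$

**Lemma 8.** *Suppose $\Gamma(u)$ has a cycle at the score vector $y^\circ$. Then there are $\delta_0\in(0,1)$ and $\kappa>0$ with the following property. For every box $Q(y,\delta)\subseteq Q(y^\circ,\delta_0)$ with $\delta>0$, there is a random pair $(b,y')$, taking at most $2M$ values, such that $Q(y',\delta/8)\subseteq Q(y,\delta)$ and*

$$\mathbb E\inf_{z\in Q(y',\delta/8)}R(z,b;q)\ \ge\ \sup_{z\in\mathbb R^M}\mathbb E\,R(z,b;q)+\kappa.$$

**Proof.** We mix two kinds of auctions. *Tie auctions* penalize score vectors near $y^\circ$, and *anchor auctions* penalize those far from it.

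*Constants.* Let the cycle have $n\le M$ edges. For each edge $g$, choose a tie with ranking $\pi_g$ and gain $J_g>0$. Realize it at $y^\circ$ by the bids $b^g_{\pi_g(k)}=s_ke^{-y^\circ_{\pi_g(k)}}$, having first scaled $s$ so that these are at most $1/2$. Let $V_g$ be the revenue when the tie is resolved as $\pi_g$. Put $J=\min_gJ_g$, and let $\bar V$ be the mean of the $V_g$. Note that $\bar V\ge J$.

By continuity, there is $\rho\in(0,1/2]$ with the following property. If $z\in Q(y^\circ,\rho)$ and every bid is within a factor $e^\rho$ of its value in $b^g$, then the ranking is $\pi_g$ or $\pi_g'$. Moreover, the revenue is within $J/(4n)$ of $V_g$ or of $V_g-J_g$, respectively. Set

$$A=\min_\pi q(\pi,1),\quad h=\frac{A(1-e^{-\rho/2})}{M-1},\quad p=\frac h{h+L},\quad\kappa=\frac{pJ}{4n},\quad\delta_0=\min\Big\{\frac\rho8,\frac\kappa6\Big\}.$$

*Tie auctions.* With probability $p$, choose a uniform edge $g=(i\to j)$ of the cycle. Take the bids $b^g_ke^{y_k^\circ-y_k}$, and multiply the bid of $j$ by $e^{\delta/4}$. Obtain $y'$ from $y$ by adding $3\delta/4$ to coordinate $i$. With these bids, $i$ precedes $j$ only if

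$$(z_i-y_i)-(z_j-y_j)\ge\delta/4,\tag{5}$$

and it does precede $j$ if the inequality is strict. Every $z\in Q(y',\delta/8)$ satisfies (5) strictly. On the other hand, the left sides of (5) sum to zero around the cycle. So any fixed $z$ violates (5) on at least one edge.

*Anchor auctions.* With probability $1-p$, choose $j$ uniformly from $\{2,\dots,M\}$. Use the two-ad profile for the pair $(1,j)$, aimed at $y_j^\circ-y_1^\circ$ with tolerance $2\delta_0$. Put $y'=y$.

*Comparison.* By Lemma 5 and the choice of $\rho$, the left side in the lemma is at least

$$(1-p)A-6\delta_0+p\Big(\bar V-\frac J{4n}\Big)\ge(1-p)A+p\bar V-2\kappa.$$

Now fix any $z$, shifted so that $z_1=y_1^\circ$. If $z\in Q(y^\circ,\rho)$, it loses at least one tie, so its expected revenue is at most

$$(1-p)A+p\Big(\bar V-\frac Jn+\frac J{4n}\Big)=(1-p)A+p\bar V-3\kappa.$$

Otherwise, some anchor has $|\zeta-\tau|\ge\rho-4\delta_0\ge\rho/2$. By (3), the expected revenue is then at most $(1-p)(A-h)+pL=(1-p)A$. Since $p\bar V\ge4\kappa$, the same upper bound holds in this case. $\square$

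**Proof of Theorem 3.** (a) Normalize $z_1=0$. Use a single level, with a grid cover of $\mathcal F_B$ at scale $1/(4MT)$, so that $\ln N_1=O(M\Lambda)$. Let $\mathcal C$ consist of the separable tables whose factors are multiples of $1/(2T)$. Then $\ln|\mathcal C|=O(M\Lambda)$, and one member is within $1/T$ of $q$. Lemmas 3 and 4, together with the trivial bound $LT$, give the claim.

(b) By Lemma 7, some $\Gamma(u)$ has a cycle. Take $y^\circ,\delta_0,\kappa$ from Lemma 8, and let $B=3(\|y^\circ\|_\infty+1)$.

Start from the box $Q(y^\circ,\delta_0)$. In each round, apply Lemma 8 to the current box, submit the bids $b$, and pass to the box $Q(y',\delta/8)$. The center of the final box belongs to all earlier boxes and to $\mathcal F_B$. Given the past, the learner's choice is independent of the new pair $(b,y')$. So each round contributes at least $\kappa$ to the expected regret. The bids do not depend on the learner, and hence some fixed sequence forces regret $\kappa T$.

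For $\mathcal H_B$, draw the pairs $(b_t,y_t')$ independently, always using the box $Q(y^\circ,\delta)$ with $\delta=\min\{\delta_0,T^{-1/2}\}$. Let $e_0,\dots,e_T$ be orthonormal, and put

$$x_t=\frac{e_0+e_t}{\sqrt2},\qquad\omega_i=\sqrt2\Big(y_i^\circ e_0+\sum_t(y'_{t,i}-y_i^\circ)e_t\Big).$$

Then $\|\omega_i\|\le B/2$ and $f(x_t)=y_t'$ for every $t$. Lemma 8 again gives expected regret at least $\kappa T$. $\square$

## 5. Applications

This section evaluates the bounds for concrete classes, and then considers other auction formats and running time.

### 5.1. Classes of quality scores

Assume that the click model is separable and belongs to a family that can be covered to accuracy $1/T$ with $\ln|\mathcal C|=O(\ln T)$. This holds for bounded, Lipschitz-parametrized families. The cost of learning the clicks is then $\tilde O(\sqrt T)$. Whenever $\mathcal G$ contains two functions, $\Psi_T=\Omega(\sqrt T)$. So if the family includes the context-free tables of Theorem 2, the minimax regret with click feedback is $\tilde\Theta(\Psi_T)$.

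| Class | $d(\gamma)$ | Minimax regret |
|---|---|---|
| Constant scores $\mathcal F_B$ | $O(\ln(2/\gamma))$ | $\tilde\Theta(\sqrt T)$ |
| Kernel scores $\mathcal H_B$ | $\Theta(\gamma^{-2})$ | $\tilde\Theta(T^{2/3})$ |
| Bounded Lipschitz scores on $[0,1]^p$ | $\Theta(\gamma^{-p})$ | $\tilde\Theta(T^{p/(p+1)})$ |

In the first and third rows, $2^{d(\gamma)}$ is at most the size of a uniform $\gamma/3$-cover of $\mathcal G$. For Lipschitz functions the logarithm of this size is $O(\gamma^{-p})$ [22], and disjoint bumps give the matching lower bound.

In the second row, orthonormal contexts give $d(\gamma)\ge\lfloor B^2/\gamma^2\rfloor$. Conversely, each $g$ is linear, with parameter norm at most $B\sqrt M/2$ and feature norm at most $\sqrt2$. Averaging the shattering inequalities over a uniform path gives $d\gamma\le B\sqrt{2Md}$.

The experiments of [1] use linear quality scores $\langle w,x_i\rangle$ with $w\ge0$. Suppose the features lie in $[a,1]^n$ with $a>0$, and normalize $w$ to the simplex. The log-scores are $1/a$-Lipschitz in $w$ for the $\ell_1$ norm. Lemma 3 with one level and Lemma 4 then give regret

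$$O\Big(L\sqrt{nT\ln(MT/a)}+L\sqrt{MT(1+\ln|\mathcal C|)}\Big)$$

for arbitrarily changing ads and bids.

In contrast, the cascade table with $L\ge2$ and positive click rates is separable only when all the rates are equal, since separability would force $\theta_2=1-c_i$ for every $i$. In all other cases, Theorem 3(b) applies.

### 5.2. Other auction formats

The truthful laddered auction [23] replaces $\theta_rs_{r+1}$ by $\sum_{k=r}^L(\theta_k-\theta_{k+1})s_{k+1}$, where $\theta_{L+1}=0$. This quantity is also nonincreasing in $r$ and nondecreasing in $s$, which is all that Lemma 1 uses. So for a known separable model, Theorem 1 holds for that auction too.

For a general table, let $v_i(\pi)$ be $b_i$ times the click probability of ad $i$ under $\pi$, which is zero if the ad is not shown. The *weighted VCG auction* with weights $w$ chooses $\pi$ to maximize $\sum_iw_iv_i(\pi)$. Let $W$ be the maximum, and let $W_{-i}$ be the maximum with term $i$ omitted. Ad $i$ pays $v_i(\pi)-(W-W_{-i})/w_i$ in expectation, which lies in $[0,v_i(\pi)]$.

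**Proposition 1.** *For every known click table and arbitrary bids, the best weights in $[1,H]^M$ can be learned with regret $O(L\sqrt{MT\ln(2HLT)})$.*

**Proof.** Let $\epsilon=1/(LT)$. Given $w$, round each coordinate up to a multiple of $\epsilon^2$ and add $\epsilon$, obtaining $w'$. Let $\pi$ and $\pi'$ be the rankings chosen by $w$ and $w'$. Adding their optimality inequalities gives $(w'-w)\cdot(v(\pi')-v(\pi))\ge0$. Hence

$$\sum_iv_i(\pi')\ge\sum_iv_i(\pi)-L\epsilon.$$

From $w$ to $w'$, the value $W$ rises by at most $2L\epsilon$, while $W_{-i}$ and $w_i$ do not fall. So each discount $(W-W_{-i})/w_i$ rises by at most $2L\epsilon$. Only the $L$ displayed ads have positive discounts, so revenue falls by at most $3L^2\epsilon$ per round. Now run Hedge over the at most $(H/\epsilon^2+2)^M$ vectors $w'$. $\square$

### 5.3. Optimization error

He et al. [1] assume an efficient optimizer and leave its error for future work. SCH enumerates covers, and in general this takes exponential time. The next result indicates that efficient optimization is out of reach when there are many ads.

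We use a theorem of O'Donnell, Wu and Zhou [24], which assumes the Unique Games Conjecture. (A proof of the conjecture was announced in [25].) For every $\epsilon>0$, consider systems of equations $x_j-x_i=a$ over the integers, with $|a|$ bounded in terms of $\epsilon$. It is NP-hard to tell whether a $1-\epsilon$ fraction of the equations can be satisfied, or at most an $\epsilon$ fraction.

**Proposition 2.** *Assume the Unique Games Conjecture, and fix $\eta\in(0,1/2)$. Given a list of bid profiles for one slot with all click rates equal to $1$, it is NP-hard to tell whether the supremum of the average revenue over score vectors is at least $1-\eta$ or at most $\eta$.*

**Proof.** Take $\epsilon=\eta/4$, and let $h\ge2\ln(2/\eta)$ be an integer multiple of $\ln2$. Replace each equation by the profile $b(ha)$ for the pair $(i,j)$, with $A=1$. If $x$ satisfies an equation, then by (3) the revenue of $z=(1-\delta)hx$ on its profile tends to $1$ as $\delta\downarrow0$.

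Conversely, suppose $z$ has average revenue above $\eta$. Then more than an $\eta/2$ fraction of the profiles earn at least $\eta/2$, and these satisfy $|z_j-z_i-ha|\le h/2$. Put $x_i=\lfloor z_i/h+U\rfloor$, with one common $U$ uniform on $[0,1]$. Each of the corresponding equations holds with probability at least $1/2$. So some $x$ satisfies more than an $\epsilon$ fraction. $\square$

## 6. Conclusion and future work

We have determined when the revenue-optimal GSP auction can be learned without assumptions on the bids. Separability of clicks is necessary and sufficient. Under separability, the sequential fat-shattering dimension gives the optimal dependence on $T$, up to logarithms, for every bounded class of scores.

Three questions remain. First, our upper and lower bounds differ by a factor of order $LM$ times logarithms. Second, the cost of learning the clicks has not been shown to be optimal for nonparametric families of click models. Third, our GSP benchmark is evaluated on the bids actually submitted. Competing with the revenue that a score function would earn after forward-looking advertisers adapt to it requires a model of their behavior.
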